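# Talagrand's Inequality and Symmetrization for Latin Hypercube Samples in Every Dimension, with Applications to Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalization of learners trained on a Latin hypercube sample of $n$ points in dimension $d$. The variance of a single average under this design is classical. The two tools that control a whole function class, Rademacher symmetrization and Talagrand's inequality, have not been available with constants free of $d$. We prove both for arbitrary bounded classes, with absolute constants. The variance in our Talagrand inequality is the exact variance of the design, so the gain from stratification is retained. These results cannot be obtained by comparison with independent sampling: the largest ratio between the expected uniform errors of the two designs is of order exactly $\min\{n,d/\log(ed)\}$. We derive a local complexity bound for empirical risk minimization and give two applications: (1) the classical bounds for VC classes hold for Latin hypercube samples in every dimension, and (2) kernel mean embeddings concentrate at a rate set by the nonadditive part of the feature map. The symmetrization inequality also extends to orthogonal Monte Carlo.

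## 1 Introduction

In a Latin hypercube sample, each of the $d$ input coordinates is cut into $n$ equally likely strata, and every stratum receives exactly one of the $n$ points [19]. This is a standard way to choose training inputs when labels are costly, as when a surrogate model is fitted to a simulator. Its theoretical support mostly concerns one average at a time. Stein [22] showed that the additive part of the integrand drops out of the asymptotic variance. Owen [20] showed that the variance is at most $n/(n-1)$ times that of independent sampling, whatever the dimension.

A learner selects its predictor after seeing the data, so it needs control of a whole class of averages. For an independent sample and a bounded class, this control comes from symmetrization,

$$\textsf{Expected Uniform Error}\ \lesssim\ \textsf{Rademacher Complexity},\tag{1.1}$$

and from Talagrand's inequality [23], by which, with probability at least $1-2e^{-x}$,

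$$\big|\textsf{Uniform Error}-\textsf{Its Mean}\big|\ \lesssim\ \sqrt{\frac{(\textsf{Variance}+\textsf{Mean})\,x}{n}}+\frac xn.\tag{1.2}$$

VC bounds, margin bounds and fast rates by local complexity [4] all follow from these two facts. This paper answers the following question. *Do (1.1) and (1.2) hold for a Latin hypercube sample, for every bounded class, with constants independent of $d$ and with the reduced variance of the design?*

The closest earlier result is due to Gnewuch and Hebbinghaus [13]. They prove a relaxed form of negative dependence, which gives

$$\Pr\big[\,|\textsf{Sampling Error of }A|\ge t\,\big]\le 2e^{d}\,e^{-2nt^2}\tag{1.3}$$

when $A$ is a difference of two boxes anchored at the origin. This yields the optimal order of the star discrepancy. However, (1.3) covers only these sets, and it is vacuous for $d\ge 2n$. Doerr and Gnewuch [10] showed that the factor in this form of negative dependence must grow with $d$.

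The usual arguments for independent data do not apply either. A point cannot be exchanged with a point of a ghost sample without destroying the design. Moreover, two independent points avoid each other's strata with probability $(1-1/n)^d$. For $d\gg n$, even two points of the design are therefore almost singular with respect to an independent pair.

We answer the question affirmatively. Theorem 4.1 proves (1.2) with the exact variance of the design, and Theorem 4.2 proves (1.1) with constant $16$. Theorem 4.3 shows that Owen's comparison does not extend to uniform errors, and determines its worst-case failure:

$$\sup_{\text{classes}}\ \frac{\textsf{Expected Uniform Error, Latin Hypercube}}{\textsf{Expected Uniform Error, Independent}}\ \asymp\ \min\Big\{n,\frac{d}{\log(ed)}\Big\}.\tag{1.4}$$

There is no conflict between (1.1) and (1.4), because the complexity in (1.1) is evaluated on the design itself. Every bound on Rademacher averages that holds for arbitrary fixed points thus transfers to Latin hypercube samples.

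Other exponential bounds restrict the function or the dimension. Drew and Homem-de-Mello [11] treat separable and coordinatewise monotone integrands. Sums indexed by one random permutation, which correspond to $d=2$, are treated in [1, 2, 21], and three-dimensional arrays in [3]. McDiarmid's inequality for independent permutations [18] charges each entry of the design separately, which introduces a dependence on $d$. Central limit theorems in fixed dimension are known for averages [17] and for $Z$-estimators [15]. For a single function, a Hoeffding bound free of $d$ can be obtained by iterating the permanent inequality of [9] over the coordinates. Such a bound neither reflects the design variance nor controls a general supremum.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The $\varepsilon_i$ are independent uniform signs, independent of everything else. For $g>0$, let $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. Functions are bounded and measurable. Classes are countable, or pointwise separable so that suprema reduce to countable ones.

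## 2 Problem Setup of Learning from a Latin Hypercube Sample

Throughout, $n\ge6$ and $d\ge1$. Let $P$ be the uniform distribution on $\Omega=[0,1)^d$. Let $\pi=(\pi_1,\dots,\pi_d)$ be uniform permutations of $[n]$ and let $U=(U_{c,s})_{c\in[d],s\in[n]}$ be uniform variables on $[0,1)$, all independent. The Latin hypercube sample $X=(X_1,\dots,X_n)$ is

$$X_{ic}=\frac{\pi_c(i)-1+U_{c,\pi_c(i)}}{n}.$$

We call $i$ a row and $c$ a column. The intervals $[(s-1)/n,s/n)$ are the strata, and products of strata are cells. The rows are exchangeable and each has law $P$. We put

$$P_nh=\frac1n\sum_{i=1}^nh(X_i),\qquad G(h)=P_nh-Ph,\qquad \|G\|_{\mathcal H}=\sup_{h\in\mathcal H}|G(h)|.$$

Other product distributions are obtained by quantile transforms. A data matrix with independently shuffled columns corresponds to functions that are constant on cells.

Noisy labels are covered by one extra column. The fractional parts of the $nX_{i,d+1}$ are independent uniform variables, independent of the other columns. Labels drawn independently from a conditional law given the inputs can therefore be written as a fixed function of the enlarged rows. Accordingly, we regard the loss of a predictor $f\in\mathcal F$ as a function $\ell_f:\Omega\to[0,1]$. We let $\hat f$ minimize $P_n\ell_f$ and $f^*$ minimize $P\ell_f$, assuming that both exist. The excess risk is $\mathcal E(f)=P\ell_f-P\ell_{f^*}$.

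## 3 Summary of Main Results

### 3.1 Basic Definitions

**Definition 3.1.** The expected uniform error and the Rademacher complexity of $\mathcal H$ on the design are

$$D(\mathcal H)=\mathbb E\|G\|_{\mathcal H},\qquad \mathfrak R(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\varepsilon_ih(X_i)\Big|.$$

We write $D^{\rm iid}(\mathcal H)$ for the expected uniform error of $n$ independent points with law $P$.

**Definition 3.2.** The design variance is $\sigma^2(h)=n\operatorname{Var}(P_nh)$, and $\sigma^2(\mathcal H)=\sup_{h\in\mathcal H}\sigma^2(h)$.

Let $\mathcal A$ be the space of functions $\sum_ca_c(x_c)$ in which each $a_c$ is constant on strata. The design integrates these functions exactly. We write $\tilde h$ for $h$ minus its $L^2(P)$ projection onto $\mathcal A$. Lemma B.1, a form of the calculation of Stein and Owen, gives

$$\tfrac{24}{25}\,P\tilde h^2\le\sigma^2(h)\le\tfrac65\,P\tilde h^2.\tag{3.1}$$

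**Definition 3.3** ([4]). A function $\psi:(0,\infty)\to(0,\infty)$ is sub-root if $\psi$ is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing. Its fixed point is the unique $r^*>0$ with $\psi(r^*)=r^*$.

### 3.2 Main Results

First, we show that $\sup_hG(h)$ concentrates around its own mean as it would for independent data, with $\sigma^2(\mathcal H)$ as the variance (Theorem 4.1). The proof rests on an entropy inequality in which two entire rows are resampled at once.

Second, we show that $D(\mathcal H)\le16\,\mathfrak R(\mathcal H)$ (Theorem 4.2). The proof expresses the error through two differences between groups of rows, and it needs no independent ghost sample.

Third, we prove the sharp comparison (1.4) (Theorem 4.3). The first two results give the excess risk bound of Theorem 4.4 and the applications of Section 6.

## 4 Uniform Deviation and Excess Risk Bounds

### 4.1 Concentration Inequality for the Supremum

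**Theorem 4.1.** Suppose that each $h\in\mathcal H$ takes values in an interval of length $b>0$. Put $Z=\sup_{h\in\mathcal H}G(h)$ and $v=\sigma^2(\mathcal H)+88\,b\,D(\mathcal H)$. For every $x>0$, each of $Z-\mathbb EZ$ and $\mathbb EZ-Z$ is at most

$$16\sqrt{\frac{vx}{n}}+\frac{64\,bx}{n}$$

with probability at least $1-e^{-x}$.

Apply the theorem to $\mathcal H\cup(-\mathcal H)$ and use $16\sqrt{88bDx/n}\le D+5632\,bx/n$. With probability at least $1-e^{-x}$,

$$\|G\|_{\mathcal H}\le2D(\mathcal H)+16\,\sigma(\mathcal H)\sqrt{\frac xn}+\frac{6000\,bx}{n}.\tag{4.1}$$

We have not optimized the constants.

**Key Ideas in the Proof of Theorem 4.1.** Applying an entropy inequality to each permutation produces one term for every column and every pair of rows. Bounding these terms separately would cost a factor $d$. For a fixed pair of rows, we instead bound the $d$ terms by the squared increments of a single martingale, so that they add up to one conditional variance. Resampling two rows leaves the sum of every function in $\mathcal A$ unchanged, which is why the design variance appears.

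### 4.2 Symmetrization

**Theorem 4.2.** For every finite class $\mathcal H$ and every convex $\Phi:\mathbb R^{\mathcal H}\to\mathbb R$,

$$\mathbb E\,\Phi\big((G(h))_{h\in\mathcal H}\big)\le\mathbb E\,\Phi\Big(\Big(\frac{16}{n}\sum_{i=1}^n\varepsilon_ih(X_i)\Big)_{h\in\mathcal H}\Big).\tag{4.2}$$

Consequently, for every class $\mathcal H$ and every choice of functions $a_h\in\mathcal A$,

$$D(\mathcal H)\le16\,\mathfrak R(\{h-a_h:h\in\mathcal H\}).\tag{4.3}$$

The choice $a_h=0$ gives (1.1). Other choices remove the additive part from the complexity term as well.

### 4.3 Comparison with Independent Sampling

For sampling without replacement, symmetrization is usually derived from Hoeffding's comparison with independent sampling. The next theorem shows that such a comparison must depend on $d$ here.

**Theorem 4.3.** Let $\Gamma(n,d)$ be the supremum of $D(\mathcal H)/D^{\rm iid}(\mathcal H)$ over classes with $0<D^{\rm iid}(\mathcal H)<\infty$. Then

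$$\frac1{14}\min\Big\{n,\frac d{\log(ed)}\Big\}\le\Gamma(n,d)\le2048\min\Big\{n,\frac d{\log(ed)}\Big\}.$$

The lower bound holds already for finite classes of indicator functions.

### 4.4 Excess Risk Bound by Local Complexity

Let $\mathcal H^*=\{\ell_f-\ell_{f^*}:f\in\mathcal F\}$ and $\mathcal H^*(r)=\{h\in\mathcal H^*:Ph\le r\}$.

**Assumption 1.** There is $\beta\ge0$ such that $\sigma^2(h)\le\beta\,Ph$ for all $h\in\mathcal H^*$.

By (3.1), the usual Bernstein condition $Ph^2\le\beta_0Ph$ implies Assumption 1 with $\beta=6\beta_0/5$.

**Theorem 4.4.** Under Assumption 1, let $\psi$ be sub-root with fixed point $r^*$, and suppose that $\psi(r)\ge D(\mathcal H^*(r))$ for all $r>0$. By (4.3), it suffices that $\psi(r)\ge16\,\mathfrak R(\mathcal H^*(r))$. Then, with probability at least $1-e^{-x}$,

$$\mathcal E(\hat f)\lesssim r^*+\frac{(\beta+1)x}{n}.$$

*Proof.* We use the peeling argument of [4]. For $r\ge r^*$, let $\mathcal H_r=\{rh/\max\{r,Ph\}:h\in\mathcal H^*\}$. This class has $b=2$ and $\sigma^2(\mathcal H_r)\le\beta r$. Splitting it into the part $Ph\le r$ and the shells $4^kr<Ph\le4^{k+1}r$ gives

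$$D(\mathcal H_r)\le\psi(r)+\sum_{k\ge0}4^{-k}\psi(4^{k+1}r)\le5\psi(r)\le5\sqrt{rr^*}.$$

Take $r=C(r^*+(\beta+1)x/n)$ with a large absolute constant $C$. By (4.1), $\|G\|_{\mathcal H_r}\le r/2$ with probability at least $1-e^{-x}$. On this event, every $h\in\mathcal H^*$ with $Ph>r$ has $P_nh\ge Ph/2>0$. Since $P_n(\ell_{\hat f}-\ell_{f^*})\le0$, we get $\mathcal E(\hat f)\le r$. ∎

## 5 Proofs

We first prove symmetrization for blocks of rows, because Theorem 4.1 needs it for pairs. We then prove the entropy inequality, Theorem 4.1 and Theorem 4.3. It suffices to treat finite classes, since countable ones follow by increasing limits.

### 5.1 Symmetrization for Blocks and the Proof of Theorem 4.2

Fix positive integers $q,m$ with $3mq\le n$. An *address* is a $d$-tuple of $q$-subsets of $[n]$. It records the strata that a block of $q$ rows occupies in each column. A random sequence of addresses is *Latin* if its columns are independent and each column is a uniformly random sequence of disjoint $q$-subsets.

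Fix a Markov kernel that assigns an observation to an address. Given the addresses, all observations below are drawn independently from this kernel.

**Lemma 5.1.** Let $T_1,\dots,T_m$ be the observations at a Latin sequence of addresses. For every bounded $\mathbb R^k$-valued function $\varphi$ and every convex $\Phi:\mathbb R^k\to\mathbb R$,

$$\mathbb E\,\Phi\Big(\frac1m\sum_{e=1}^m\varphi(T_e)-\mathbb E\varphi(T_1)\Big)\le\mathbb E\,\Phi\Big(\frac4m\sum_{e=1}^m\varepsilon_e\varphi(T_e)\Big).$$

*Proof.* Extend the addresses to a Latin sequence of length $3m$. Divide it into three groups $\mathsf A,\mathsf B,\mathsf R$ of length $m$, where $\mathsf A$ is the original sequence. For a group $\mathsf S$, let $\bar\varphi(\mathsf S)$ be the average of $\varphi$ over its observations. Put $\mu=\mathbb E\varphi(T_1)$.

Let $E_c=\bigcup_e\mathsf A_{e,c}$ and $E=(E_c)_{c\in[d]}$. Let $\mu_E$ be the mean of $\varphi$ at an address whose columns are independent uniform $q$-subsets of the sets $[n]\setminus E_c$.

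**Step 1: From the sample to the unused strata.** Given $\mathsf A$ and its observations, each $\mathsf B_e$ has the law used to define $\mu_E$. Hence

$$\bar\varphi(\mathsf A)-\mu_E=\mathbb E\big[\bar\varphi(\mathsf A)-\bar\varphi(\mathsf B)\,\big|\,\mathsf A,T_1,\dots,T_m\big].\tag{5.1}$$

**Step 2: From the unused strata to the population.** We construct a fourth group $\mathsf C$. Independently for each $e$ and $c$, draw an integer $K$ distributed as the number of elements that a uniform $q$-subset of $[n]$ has in a fixed set of size $mq$. Let $\mathsf C_{e,c}$ be the union of a uniform $K$-subset of $\mathsf A_{e,c}$ and a uniform $(q-K)$-subset of $\mathsf R_{e,c}$.

Given $E$ alone, the columns remain independent. In column $c$, the sets $\mathsf A_{e,c}$ and $\mathsf R_{e,c}$ are then independent uniform $q$-subsets of $E_c$ and of its complement. By the choice of $K$, the set $\mathsf C_{e,c}$ is conditionally a uniform $q$-subset of $[n]$. Thus $\mathbb E[\bar\varphi(\mathsf C)\mid E]=\mu$, and

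$$\mu_E-\mu=\mathbb E\big[\bar\varphi(\mathsf B)-\bar\varphi(\mathsf C)\,\big|\,E\big].\tag{5.2}$$

Unconditionally, the columns of $(\mathsf B,\mathsf C)$ are independent. Each is a sequence of disjoint $q$-subsets whose law is invariant under permutations of $[n]$, and is therefore uniform. So $(\mathsf B,\mathsf C)$ has the same law as $(\mathsf A,\mathsf B)$.

**Step 3: Introducing signs.** Put $\Lambda=\bar\varphi(\mathsf A)-\bar\varphi(\mathsf B)$. By (5.1) and (5.2), $\bar\varphi(\mathsf A)-\mu$ is a sum of two conditional expectations of variables distributed as $\Lambda$. Convexity and Jensen's inequality give

$$\mathbb E\Phi(\bar\varphi(\mathsf A)-\mu)\le\mathbb E\Phi(2\Lambda).$$

Let $T_{m+e}$ be the observation at $\mathsf B_e$. By exchangeability, $\Lambda$ has the law of $m^{-1}\sum_e\varepsilon_e(\varphi(T_e)-\varphi(T_{m+e}))$. This is a sum of two variables, each distributed as $m^{-1}\sum_e\varepsilon_e\varphi(T_e)$. One more use of convexity finishes the proof. ∎

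Differences between two parts of one sample also underlie the permutational Rademacher complexity of [25]. Step 2 is what connects such differences to the population mean here.

*Proof of Theorem 4.2.* Take $q=1$ and $m=\lfloor n/3\rfloor\ge n/4$, and let the observation be a uniform point of the addressed cell. By exchangeability, $P_nh$ is the conditional expectation of $m^{-1}\sum_{i\le m}h(X_i)$ given the unordered sample. Jensen's inequality and Lemma 5.1 bound the left side of (4.2) by

$$\mathbb E\Phi\Big(\Big(\frac4m\sum_{i\le m}\varepsilon_ih(X_i)\Big)_{h\in\mathcal H}\Big).$$

Given $X$, the expectation over the signs is an even convex function of the coefficient of each $\varepsilon_i$, $i\in[n]$. It does not decrease when all coefficients are raised to $16/n$, which proves (4.2). Taking $\Phi$ to be the maximum norm and using $G(h)=G(h-a_h)$ gives (4.3). ∎

### 5.2 An Entropy Inequality for Resampling Two Rows

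For $i\ne j$, let $\mathbb E_{ij}$, $\operatorname{Var}_{ij}$ and $\operatorname{Ent}_{ij}$ be conditional on all rows other than $i$ and $j$. Let $X^{ij}$ be obtained by redrawing rows $i,j$ from this conditional law. Concretely, in each column independently, the two rows exchange strata with probability $1/2$. Both points are then redrawn uniformly in their cells. For a function $F$ of the design, define

$$V(F)=\frac1{n-1}\sum_{i<j}\mathbb E\big[(F(X)-F(X^{ij}))_+^2\,\big|\,X\big].$$

**Lemma 5.2.** Suppose that $F$ is bounded and changes by at most $\Delta$ between any two Latin hypercubes that differ in at most two rows. If $|\lambda|\Delta\le1/8$, then

$$\operatorname{Ent}(e^{\lambda F})\le8\lambda^2\,\mathbb E\big[e^{\lambda F}V(F)\big].$$

The proof uses $J(s,t)=(s-t)\log(s/t)$ for $s,t>0$. This function is jointly convex and satisfies $J(s,t)\le(s-t)^2/\min\{s,t\}$. For a uniform permutation $\rho$ of $[n]$ and a positive function $g$,

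$$\operatorname{Ent}(g(\rho))\le\frac1n\sum_{i<j}\mathbb E\,J\big(g(\rho),g(\rho\circ\tau_{ij})\big),\tag{5.3}$$

where $\tau_{ij}$ transposes $i$ and $j$. This is the modified logarithmic Sobolev inequality for random transpositions [12, 14]. Lemma B.2 proves it with this normalization.

Passing from single columns to blocks of rows is related to the tensorization argument of [8]. For arbitrary functions, factorizing entropy over pairs of rows costs a factor $\log n$ even in one column [7]. We avoid this loss because $e^{\lambda F}$ has bounded ratios, a type of regularity also exploited in [24].

*Proof.* Put $g=e^{\lambda F}$ and $\kappa=e^{|\lambda|\Delta}$. Let $\gamma_{ij}$ be the conditional essential infimum of $g$ given the rows other than $i,j$. Then $\gamma_{ij}\le g\le\kappa\gamma_{ij}$ almost surely. Put

$$Q_{ij}=\mathbb E\big[\operatorname{Var}_{ij}(g)/\gamma_{ij}\big].$$

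Since $\pi$ and $U$ are independent,

$$\operatorname{Ent}(g)\le\mathbb E\operatorname{Ent}(g\mid U)+\mathbb E\operatorname{Ent}(g\mid\pi).\tag{5.4}$$

**Step 1: The permutations.** Let $g_c=\mathbb E[g\mid U,\pi_1,\dots,\pi_c]$, and let $\tau^c_{ij}$ be the map that replaces $\pi_c$ by $\pi_c\circ\tau_{ij}$. The chain rule and (5.3) give

$$\mathbb E\operatorname{Ent}(g\mid U)\le\frac1n\sum_{i<j}\sum_{c=1}^d\mathbb E\,J(g_c,g_c\circ\tau^c_{ij}).\tag{5.5}$$

Fix $i<j$. Let $\mathcal G$ be generated by $U$ and all $\pi_c(l)$ with $l\notin\{i,j\}$. Given $\mathcal G$, the signs $s_c=\operatorname{sign}(\pi_c(i)-\pi_c(j))$ are independent and uniform, and they determine $X$. Consider the martingale

$$M_c=\mathbb E[g\mid\mathcal G,s_1,\dots,s_c],\qquad 0\le c\le d.$$

The map $\tau^c_{ij}$ flips $s_c$ and fixes $\mathcal G$ and the other signs. Hence $M_c-M_c\circ\tau^c_{ij}=2(M_c-M_{c-1})$. Both $M_c$ and $M_c\circ\tau_{ij}^c$ are at least $\gamma_{ij}$, which is $\mathcal G$-measurable.

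The variables $U,\pi_1,\dots,\pi_c$ are determined by $\mathcal G,s_1,\dots,s_c$, so $g_c=\mathbb E[M_c\mid U,\pi_1,\dots,\pi_c]$. The same identity holds for $g_c\circ\tau^c_{ij}$ and $M_c\circ\tau^c_{ij}$, because $\tau_{ij}^c$ preserves the measure and this conditioning $\sigma$-field. By convexity of $J$ and orthogonality of martingale increments,

$$\sum_{c=1}^d\mathbb EJ(g_c,g_c\circ\tau^c_{ij})\le4\sum_{c=1}^d\mathbb E\frac{(M_c-M_{c-1})^2}{\gamma_{ij}}=4\,\mathbb E\frac{\operatorname{Var}(g\mid\mathcal G)}{\gamma_{ij}}\le4Q_{ij}.\tag{5.6}$$

The last inequality holds because $\mathcal G$ determines the rows other than $i,j$.

**Step 2: The positions within cells.** Given $\pi$, the rows are independent. Thus

$$\mathbb E\operatorname{Ent}(g\mid\pi)\le\sum_i\mathbb E\operatorname{Ent}\big(g\mid\pi,(X_l)_{l\ne i}\big).$$

By the chain rule, the $i$-th term is at most $\mathbb E\operatorname{Ent}_{ij}(g)$ for every $j\neq i$, and this is at most $Q_{ij}$ by (A.1). Averaging over $j$ bounds the sum by $\frac2{n-1}\sum_{i<j}Q_{ij}$. Together with (5.4)–(5.6), this gives

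$$\operatorname{Ent}(g)\le\frac6{n-1}\sum_{i<j}Q_{ij}.\tag{5.7}$$

**Step 3: The conditional variance.** Write $F'=F(X^{ij})$ and $g'=e^{\lambda F'}$. By symmetry, $\operatorname{Var}_{ij}(g)=\mathbb E_{ij}[(g-g')^2\mathbf 1\{F>F'\}]$. For either sign of $\lambda$,

$$(g-g')^2\le\lambda^2(F-F')^2\max\{g,g'\}^2\le\lambda^2(F-F')^2\kappa^2\gamma_{ij}\,g.$$

Therefore $Q_{ij}\le\kappa^2\lambda^2\,\mathbb E[g(F-F')_+^2]$. Insert this in (5.7) and use $6e^{1/4}<8$. ∎

### 5.3 Proof of Theorem 4.1

**Roadmap of the Proof.** We bound $V(nZ)$ by a second supremum $W$, and apply Lemma 5.2 to both $W$ and $nZ$. The variational inequality (A.2) joins the two estimates. This scheme comes from the entropy method [5], and we use it in the form that Yang [26] gives for sampling without replacement. It remains to estimate $\mathbb EW$, for which we use Lemma 5.1 with $q=2$.

*Proof.* Write $\sigma^2=\sigma^2(\mathcal H)$, $D=D(\mathcal H)$ and $F=nZ$. Define

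$$\delta_h^{ij}=h(X_i)+h(X_j)-h(X_i^{ij})-h(X_j^{ij}),\qquad k_h(X_i,X_j)=\mathbb E\big[(\delta_h^{ij})_+^2\,\big|\,X\big].$$

The two rows are redrawn within the strata that they already occupy, so $k_h$ depends only on $X_i$ and $X_j$. It is symmetric and takes values in $[0,4b^2]$. Put

$$W=\max_{h\in\mathcal H}\frac1{n-1}\sum_{i<j}k_h(X_i,X_j).$$

If $h$ attains $F(X)$, then $F(X)-F(X^{ij})\le\delta_h^{ij}$. Thus $V(F)\le W$. Also, $F$ satisfies the condition of Lemma 5.2 with $\Delta=2b$.

**Step 1: An exponential moment of $W$.** Let $h$ attain $W(X)$, and put $r_i=\frac1{n-1}\sum_{l\ne i}k_h(X_i,X_l)$. Then $r_i\le4b^2$ and $\sum_ir_i=2W$. Since $k_h\ge0$, changing rows $i,j$ lowers $W$ by at most $r_i+r_j\le8b^2$. Hence $W$ satisfies the condition of Lemma 5.2 with $\Delta=8b^2$, and

$$V(W)\le\frac{8b^2}{n-1}\sum_{i<j}(r_i+r_j)=16b^2W.$$

Put $a=128b^2$ and $L(t)=\log\mathbb Ee^{tW}$. For $0<t\le1/(2a)$, Lemma 5.2 gives $tL'-L\le at^2L'$, that is, $(L/t)'\le aL'$. Integration gives $L(t)/t-\mathbb EW\le aL(t)$. In particular,

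$$L(1/(2a))\le\mathbb EW/a.\tag{5.8}$$

**Step 2: Concentration of $F$.** Let $|\lambda|\le1/(64b)$ and $K(\lambda)=\operatorname{Ent}(e^{\lambda F})/\mathbb Ee^{\lambda F}$. Apply Lemma 5.2, then (A.2) with $Y=W/(2a)$, and then (5.8):

$$K(\lambda)\le8\lambda^2\frac{\mathbb E[We^{\lambda F}]}{\mathbb Ee^{\lambda F}}\le8\lambda^2\big(2aK(\lambda)+2\,\mathbb EW\big).$$

Since $16a\lambda^2\le1/2$, we get $K(\lambda)\le32\lambda^2\mathbb EW$. The derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda(F-\mathbb EF)}$ is $K(\lambda)/\lambda^2$. Integrating from zero in either direction gives

$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le32\lambda^2\,\mathbb EW.$$

Use Markov's inequality with $1/|\lambda|=\sqrt{32\,\mathbb EW/x}+64b$. Each of $F-\mathbb EF$ and $\mathbb EF-F$ is then at most

$$2\sqrt{32\,x\,\mathbb EW}+64bx\tag{5.9}$$

with probability at least $1-e^{-x}$.

**Step 3: The mean of $W$.** Let $m=\lfloor n/6\rfloor\ge n/11$. Obtain $X'$ from $X$ by independently redrawing each of the pairs of rows $(1,2),\dots,(2m-1,2m)$. Put

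$$T_e=(X_{2e-1},X_{2e},X'_{2e-1},X'_{2e}),$$

$$\delta_h(T_e)=h(X_{2e-1})+h(X_{2e})-h(X'_{2e-1})-h(X'_{2e}).$$

Condition on the addresses of the pairs and on the remaining rows. The $T_e$ are then independent, and the two halves of each $T_e$ are independent copies of each other. It follows that Lemma 5.1 applies with $q=2$, and that $X'$ is a Latin hypercube sample. Moreover, exchanging the halves of any $T_e$ preserves the joint law and changes the sign of $\delta_h(T_e)$. Therefore

$$\mathbb E\max_h\sum_e\varepsilon_e\delta_h(T_e)=\mathbb E\max_h\sum_{i=1}^n\big(h(X_i)-h(X'_i)\big)\le2nD.\tag{5.10}$$

Given the unordered sample, the mean of $\delta_h(T_e)_+^2$ is the average of $k_h$ over all pairs of rows. By Jensen's inequality and Lemma 5.1,

$$\frac2n\,\mathbb EW\le\mathbb E\max_h\frac1m\sum_e\delta_h(T_e)_+^2\le\max_h\mathbb E\,\delta_h(T_1)_+^2+\frac4m\,\mathbb E\max_h\sum_e\varepsilon_e\,\delta_h(T_e)_+^2.$$

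The first term is at most $3\sigma^2$ by Lemma B.1. The map $t\mapsto t_+^2$ is $4b$-Lipschitz on $[-2b,2b]$. By contraction (A.3) and (5.10), the second term is at most $32(n/m)bD\le352\,bD$. Thus $\mathbb EW\le2n(\sigma^2+88bD)=2nv$. Substituting this into (5.9) and dividing by $n$ proves the theorem. ∎

### 5.4 Proof of Theorem 4.3

Let $\xi_1,\xi_2,\dots$ be independent with law $P$. Call two points *compatible* if they lie in different strata in every column.

**Step 1: The upper bound.** We may assume that $Ph=0$ for all $h$. Put

$$R_k=\mathbb E\sup_h\Big|\sum_{i\le k}\varepsilon_ih(X_i)\Big|.$$

This sequence is nondecreasing, and it is subadditive by exchangeability. For every $k\in[n]$, Theorem 4.2 gives

$$D(\mathcal H)\le16R_n/n\le32R_k/k.$$

Take $k=\max\{1,\lfloor n\log(ed)/(8d)\rfloor\}$. Scan the $\xi_i$ in order, and accept a point if it is compatible with all points accepted before it. After $j$ acceptances, the acceptance probability is $(1-j/n)^d$, wherever the accepted points lie. Hence the first $k$ accepted points have the law of $(X_1,\dots,X_k)$ and are independent of the acceptance times.

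Let $t_k$ be the time of the $k$-th acceptance. If $k=1$, then $t_k=1$. Otherwise $k\le n/8$, and

$$\mathbb Et_k=\sum_{j=0}^{k-1}(1-j/n)^{-d}\le ke^{2dk/n}\le\frac{n(ed)^{1/4}\log(ed)}{8d}\le\frac n6.$$

In both cases $\Pr[t_k\le n]\ge1/2$. On this event, apply Jensen's inequality to the signs of all points other than the first $k$ accepted ones. With (A.4), this gives

$$\frac{R_k}2\le\mathbb E\sup_h\Big|\sum_{i\le n}\varepsilon_ih(\xi_i)\Big|\le2nD^{\rm iid}(\mathcal H).$$

So $D(\mathcal H)\le128(n/k)D^{\rm iid}(\mathcal H)$. Since $n/k\le\min\{n,16d/\log(ed)\}$, the upper bound follows.

**Step 2: The lower bound.** For $d\le2$, take the single indicator that the fractional part of $nx_1$ is below $1/2$. The ratio is then $1$, which suffices.

For $d\ge3$, let $\mathcal H$ consist of the indicators of all unions of $n$ pairwise compatible cells. Each has mean $n^{1-d}$, and one of them equals $1$ on the whole Latin hypercube sample. Thus $D(\mathcal H)\ge1/2$.

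Let $\alpha\ge1$ be the largest size of a pairwise compatible subset of $\{\xi_1,\dots,\xi_n\}$. Let $N$ be the number of pairs of these points that share a cell, so that $\mathbb EN\le n^{2-d}\le1$. Every set in the class contains at most $\alpha+N$ of the points and has measure at most $1/n$. Hence $D^{\rm iid}(\mathcal H)\le(\mathbb E\alpha+1)/n$.

Put $k_0=1+(2n/d)\log(e^2d)$. For integers $k$ with $k_0\le k\le n$,

$$\Pr[\alpha\ge k]\le\binom nk\prod_{j=0}^{k-1}\Big(1-\frac jn\Big)^d\le\Big(\frac{en}k\,e^{-d(k-1)/(2n)}\Big)^k\le e^{-k}.$$

Therefore $\mathbb E\alpha\le k_0+1$, and

$$D^{\rm iid}(\mathcal H)\le\frac3n+\frac{4\log(ed)}d\le7\max\Big\{\frac1n,\frac{\log(ed)}d\Big\}.$$

This proves the lower bound. ∎

## 6 Applications

The proofs for this section are in Appendix B.

### 6.1 Learning over Classes of Finite VC Dimension

**Theorem 6.1.** Let $\mathcal F$ be a class of binary classifiers of VC dimension $1\le d_{\rm VC}\le n$, with the zero-one loss. In every dimension $d$, with probability at least $1-e^{-x}$,

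$$\sup_{f\in\mathcal F}|P_n\ell_f-P\ell_f|\lesssim\sqrt{\frac{d_{\rm VC}+x}{n}}.$$

Suppose in addition that $Ph^2\le\beta Ph$ on $\mathcal H^*$ for some $\beta\ge1$. Then, with probability at least $1-e^{-x}$,

$$\mathcal E(\hat f)\lesssim\beta\,\frac{d_{\rm VC}\log(en/d_{\rm VC})+x}{n}.$$

The realizable case has $\beta=1$. For anchored boxes, $d_{\rm VC}=d$, and the first bound recovers the order of the discrepancy bound in [13], with a larger constant. Theorem 6.1 needs no assumption on the shape of the sets or on their bracketing numbers.

### 6.2 Kernel Mean Embeddings

Let $\phi$ map $\Omega$ into the unit ball of a separable Hilbert space. Let $\tilde\phi$ be its residual after coordinatewise projection onto $\mathcal A$, and let $\tilde\Sigma=P(\tilde\phi\otimes\tilde\phi)$.

**Corollary 6.2.** With probability at least $1-e^{-x}$,

$$\|P_n\phi-P\phi\|\lesssim\sqrt{\frac{\operatorname{tr}\tilde\Sigma}n}+\sqrt{\frac{\|\tilde\Sigma\|_{\rm op}\,x}n}+\frac xn.$$

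For independent points, the mean squared error is $\operatorname{tr}\operatorname{Cov}(\phi)/n$. For feature maps close to $\mathcal A$, the gain from stratification therefore holds with exponentially high probability, uniformly in $d$.

### 6.3 Extension to Orthogonal Monte Carlo

Orthogonal random features [27] use independent blocks of $n$ vectors in $\mathbb R^p$, where $n\le p$. In each block, the directions form a uniformly random orthonormal system. The lengths are independent and identically distributed, and independent of the directions.

**Theorem 6.3.** Consider $N$ such vectors, in independent blocks of size $n\ge6$. Then (4.2) holds with $N$ in place of $n$ and with $P$ their common law. In particular, for every class of sets of VC dimension $d_{\rm VC}\ge1$, the uniform error is $O(\sqrt{(d_{\rm VC}+x)/N})$ with probability at least $1-e^{-x}$.

The uniform convergence theorem of Lin et al. [16] is for Lipschitz ridge functions and contains a logarithmic factor. Theorem 6.3 also covers discontinuous features. For example, the sets $\{w:\operatorname{sign}\langle w,y\rangle\ne\operatorname{sign}\langle w,z\rangle\}$ have VC dimension $O(p)$. Orthogonal sign features therefore estimate the angles between all pairs $y,z$ simultaneously, with error $O(\sqrt{(p+x)/N})$. We do not prove an analogue of Theorem 4.1 for this design.

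Table 1 compares our results for Latin hypercube samples with earlier ones.

**Table 1.** Guarantees for Latin hypercube samples.

| Result | Functions | Conclusion | Dependence on $d$ |
|---|---|---|---|
| Owen [20] | One function | Variance bound | None |
| Drew and Homem-de-Mello [11] | One separable or monotone function | Large deviation bound | None |
| Gnewuch and Hebbinghaus [13] | Differences of anchored boxes | Exponential tails | Prefactor $e^d$ |
| Hakimi [15] | Smooth parametric family | Central limit theorem | Fixed $d$ |
| Theorem 4.1 | Any bounded class | Talagrand's inequality with the design variance | None |
| Theorem 4.2 | Any class | Symmetrization | None |
| Theorem 4.3 | Any class | Comparison with independent sampling | $\min\{n,d/\log(ed)\}$, sharp |

## 7 Conclusion

Symmetrization and Talagrand's inequality hold for Latin hypercube samples with absolute constants, and the latter holds with the exact design variance. The standard complexity bounds for empirical risk minimization follow in every dimension. The complexity has to be measured on the design itself, since a comparison with independent sampling costs a factor of order $\min\{n,d/\log(ed)\}$ in the worst case.

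## Appendix A Mathematical Tools

The following facts can be found in [6].

**Entropy.** The chain rule states that $\operatorname{Ent}(g)=\mathbb E\operatorname{Ent}(g\mid\mathcal G)+\operatorname{Ent}(\mathbb E[g\mid\mathcal G])$. For a function of independent variables, the entropy is at most the sum of the expected entropies in each variable given the others. If $g'$ is an independent copy of $g$ and $Y$ is bounded, then

$$\operatorname{Ent}(g)\le\frac{\operatorname{Var}(g)}{\mathbb Eg},\qquad\operatorname{Ent}(g)\le\frac12\,\mathbb EJ(g,g'),\tag{A.1}$$

$$\mathbb E[gY]\le\operatorname{Ent}(g)+\mathbb Eg\cdot\log\mathbb Ee^Y.\tag{A.2}$$

**Contraction and desymmetrization.** For a bounded set $S\subset\mathbb R^m$ and an $L$-Lipschitz function $\varphi$,

$$\mathbb E\sup_{s\in S}\sum_e\varepsilon_e\varphi(s_e)\le L\,\mathbb E\sup_{s\in S}\sum_e\varepsilon_es_e.\tag{A.3}$$

For independent $\xi_i$ and functions with $\mathbb Eh(\xi_i)=0$,

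$$\mathbb E\sup_h\Big|\sum_i\varepsilon_ih(\xi_i)\Big|\le2\,\mathbb E\sup_h\Big|\sum_ih(\xi_i)\Big|.\tag{A.4}$$

**Rademacher averages on fixed points.** For a finite set $S\subset\mathbb R^n$, put $Y_S=\max_{s\in S}|\sum_i\varepsilon_is_i|$. Then

$$\mathbb EY_S\le\max_{s\in S}\|s\|_2\sqrt{2\log(2|S|)}.\tag{A.5}$$

Suppose that $S\subset\{0,1\}^n$ has VC dimension at most $d_{\rm VC}$, where $d_{\rm VC}\ge1$. Sauer's lemma gives $|S|\le(en/d_{\rm VC})^{d_{\rm VC}}$ when $d_{\rm VC}\le n$. Chaining and the bounded differences inequality give, for $\lambda>0$,

$$\mathbb EY_S\lesssim\sqrt{d_{\rm VC}\,n},\qquad\log\mathbb Ee^{\lambda Y_S}\le\lambda\,\mathbb EY_S+\lambda^2n/2.\tag{A.6}$$

## Appendix B Detailed Proofs

### B.1 Lemmas for the Proof of Theorem 4.1

**Lemma B.1.** Inequality (3.1) holds, and $\mathbb E(\delta_h^{12})_+^2\le3\sigma^2(h)$.

*Proof.* In one column, $\mathbb E[u(X_{1c})w(X_{2c})]=\langle u,Sw\rangle$ for a self-adjoint operator $S$ on $L^2[0,1)$. Its eigenvalue is $1$ on constants, $-1/(n-1)$ on centered functions that are constant on strata, and $0$ on functions with mean zero in every stratum.

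The columns are independent, so the operator for $(X_1,X_2)$ is $S^{\otimes d}$. The space $\mathcal A$ is a sum of its tensor product eigenspaces. On the orthogonal complement of $\mathcal A$, every eigenvalue is $0$ or $(-1/(n-1))^k$ with $k\ge2$. Hence $\eta=\mathbb E[\tilde h(X_1)\tilde h(X_2)]$ satisfies

$$-\frac{P\tilde h^2}{(n-1)^3}\le\eta\le\frac{P\tilde h^2}{(n-1)^2}.$$

Since $G(h)=G(\tilde h)$ and $P\tilde h=0$, we have $\sigma^2(h)=P\tilde h^2+(n-1)\eta$. This gives (3.1) for $n\ge6$.

Finally, $\delta_h^{12}=\delta_{\tilde h}^{12}$ is a difference of two conditionally independent copies. Therefore

$$\mathbb E(\delta_h^{12})_+^2=\mathbb E\operatorname{Var}_{12}\big(\tilde h(X_1)+\tilde h(X_2)\big)\le2P\tilde h^2+2\eta\le\tfrac{52}{25}P\tilde h^2\le3\sigma^2(h).\qquad∎$$

**Lemma B.2.** Inequality (5.3) holds.

*Proof.* Let $\mathcal G_t$ be generated by $\rho(1),\dots,\rho(t)$, and put $g_t=\mathbb E[g(\rho)\mid\mathcal G_t]$. By the chain rule,

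$$\operatorname{Ent}(g(\rho))=\sum_{t=1}^{n-1}\mathbb E\operatorname{Ent}(g_t\mid\mathcal G_{t-1}).$$

Fix $t$. Draw $I$ uniformly from $\{t,\dots,n\}$, independently of $\rho$, and put $\rho'=\rho\circ\tau_{tI}$, where $\tau_{tt}$ is the identity. Given $\mathcal G_{t-1}$, the values $\rho(t)$ and $\rho'(t)$ are independent and uniform among the unused values. Given also these two values, each of $\rho$ and $\rho'$ is uniform among the permutations that extend its first $t$ values. By (A.1) and convexity of $J$,

$$\mathbb E\operatorname{Ent}(g_t\mid\mathcal G_{t-1})\le\frac1{2(n-t+1)}\sum_{j>t}\mathbb EJ\big(g(\rho),g(\rho\circ\tau_{tj})\big).$$

The weights of all pairs sum to at most $(n-1)/2$. The same argument applies to any order of revealing the positions. We average the inequality over a uniform relabeling of the positions, a device also used in [26]. Every pair then receives the same weight, which is at most $\frac{n-1}2\big/\binom n2=1/n$. ∎

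### B.2 Proofs for Section 6

*Proof of Theorem 6.1.* The loss class has VC dimension at most $d_{\rm VC}$. The first bound follows from (4.1), (4.3) and (A.6) when $x\le n$, and it is trivial otherwise.

For the second bound, the functions in $\mathcal H^*(r)$ take values in $\{-1,0,1\}$, so $P|h|=Ph^2\le\beta r$. Put

$$s=\mathbb E\sup_{h\in\mathcal H^*(r)}P_n|h|,\qquad u=\frac2n\log\Big(2\Big(\frac{en}{d_{\rm VC}}\Big)^{d_{\rm VC}}\Big).$$

By (A.5), Sauer's lemma and Jensen's inequality, both $\mathcal H^*(r)$ and $\{|h|:h\in\mathcal H^*(r)\}$ have Rademacher complexity at most $\sqrt{us}$. Applying (4.3) to the second class gives $s\le\beta r+16\sqrt{us}$, and hence $s\le2\beta r+256u$. Applying it to the first class gives

$$D(\mathcal H^*(r))\le16\sqrt{u(2\beta r+256u)}.$$

The right side is sub-root with fixed point $O(\beta u)$. Theorem 4.4 completes the proof. ∎

*Proof of Corollary 6.2.* Let $\mathcal H=\{\langle w,\phi\rangle:\|w\|\le1\}$, so that $b=2$. By (3.1), $\sigma^2(\mathcal H)\le\frac65\|\tilde\Sigma\|_{\rm op}$. Summing (3.1) over an orthonormal basis gives

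$$D(\mathcal H)^2\le\mathbb E\|P_n\phi-P\phi\|^2\le\frac{6\operatorname{tr}\tilde\Sigma}{5n}.$$

Now apply (4.1). ∎

*Proof of Theorem 6.3.* Consider one block and put $m=\lfloor n/3\rfloor$. We repeat the proof of Lemma 5.1, with unit vectors as addresses. An observation is its address multiplied by a fresh length.

Let $\mathsf A,\mathsf B,\mathsf R$ be three groups of $m$ directions from the block, and let $E$ be the span of $\mathsf A$. Given $\mathsf A$, each $\mathsf B_e$ is uniform on the unit sphere of $E^\perp$. With $\mu_E$ defined by this law, (5.1) holds.

Draw independent $\theta_e\sim\operatorname{Beta}(m/2,(p-m)/2)$ and put

$$\mathsf C_e=\sqrt{\theta_e}\,\mathsf A_e+\sqrt{1-\theta_e}\,\mathsf R_e.$$

Given $E$, the vectors $\mathsf A_e$ and $\mathsf R_e$ are independent and uniform on the unit spheres of $E$ and $E^\perp$. Hence $\mathsf C_e$ is conditionally uniform on the unit sphere of $\mathbb R^p$, which gives (5.2). The system $(\mathsf B,\mathsf C)$ is orthonormal and has a rotation-invariant law, so it is distributed as $(\mathsf A,\mathsf B)$.

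Step 3 of Lemma 5.1 and the proof of Theorem 4.2 now give (4.2) for one block. For several blocks, apply this inequality to one block at a time, conditionally on the others. Finally, take $\Phi=\exp(\lambda\|\cdot\|_\infty)$ with $\lambda>0$. By (A.6), the logarithm of the moment generating function of the uniform error is at most $C\lambda\sqrt{d_{\rm VC}/N}+128\lambda^2/N$. Markov's inequality gives the tail bound. ∎
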